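\documentclass[prx, 10pt, twocolumn, floatfix, aps, nofootinbib]{revtex4-1}

\usepackage{times, amsmath, amsfonts, amssymb, amsthm, bbm, mathtools, physics}
\usepackage[margin=.75in]{geometry}
\usepackage[colorlinks=true, linkcolor=blue, citecolor=blue]{hyperref}

\newcommand{\Id}{\mathbbm{1}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\Nsel}{N_{\mathrm{sel}}}
\newcommand{\Nunif}{N_{\mathrm{unif}}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\begin{document}
\title{Universal data samples: the Vapnik--Chervonenkis entropy criterion fails for quantum observables}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A class of commuting observables can be estimated from a dimension-independent number of state copies whenever its mean-square covering numbers are bounded uniformly over states. This is the entropy form of the Vapnik--Chervonenkis (VC) theorem. We determine what remains of it for noncommuting observables, allowing arbitrary joint measurements. (i) A bound $g(\gamma)$ on the covering numbers at each radius $\gamma$ guarantees a dimension-independent sample if and only if $\liminf_{\gamma\to0}\gamma^2g(\gamma)=0$, a condition that already forces the class to be close to a list of bounded length. The criterion thus fails even at the growth rate of VC dimension one. An explicit counterexample with polynomial growth is built from mutually unbiased bases. (ii) A polynomial bound on the number of observables with root-mean-square value at least $\gamma$ in any state does suffice, however many observables the class contains. Apart from the degenerate case above, no weaker counting bound does. (iii) For every fixed $k$ there are classes that a fixed measurement on $k+1$ copies estimates with a constant number of repetitions, while adaptive measurements on $k$ copies need a number exponential in the number of qubits.
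\end{abstract}

\maketitle

\section*{Introduction}

A large quantum system cannot be reconstructed in full, so an experiment must settle for a record that answers a restricted class of questions. The best one can hope for is a record whose cost in state copies does not grow with the system at all. Morris and Daki\'c~\cite{MD} showed that measurements in mutually unbiased bases give such a \emph{universal data sample} for the elements of a density matrix and for a continuous class of further operators. Classical shadows do the same for all observables of bounded Frobenius norm~\cite{HKP}. Which features of a class make this possible?

One sufficient feature is that the class be a short list. Shadow tomography~\cite{Aar} of $M$ arbitrary bounded observables is now known to need only $O(\epsilon^{-2}\log^2M)$ copies for accuracy $\epsilon$, in any dimension~\cite{JHL,GPSTW}. Up to one logarithm, this is the quantum version of the union bound.

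Classical statistics goes much further than the union bound. By the theory of Vapnik and Chervonenkis~\cite{VC,Pollard,DGZ}, the size of a class may be replaced by its covering number in mean square, maximised over distributions. This is what makes continuous classes such as intervals and half-spaces tractable. The covering number has a direct quantum meaning, and with finite lists under control it is natural to expect the same extension. Existing quantum bounds of this flavour rest on other notions of covering, such as operator-norm distances over classical inputs~\cite{FQR} or partitions into approximately jointly measurable families~\cite{MP}.

In this paper we show that the extension fails, and we find the exact point at which it does. A class of VC dimension one has covering numbers $O(\gamma^{-2})$ at radius $\gamma$~\cite{Haussler}. We construct classes of projectors with covering numbers at most $6\gamma^{-2}$, for every state and every radius, whose sample complexity is unbounded. Conversely, any bound that dips below all multiples of $\gamma^{-2}$ confines the class to a neighbourhood of a list of bounded length. A covering bound therefore never guarantees a dimension-independent sample unless shadow tomography of a finite list already does (Theorems~\ref{thm:mub} and~\ref{thm:cover}).

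A different extension does hold. Suppose that in each state at most $(K/\gamma)^D$ of the observables have root-mean-square value at least $\gamma$, for every $\gamma$. Then the whole class can be estimated with a number of copies polynomial in $D$, $\log K$ and $1/\epsilon$, regardless of its size and of the dimension. Here too we identify all the growth rates that suffice (Theorem~\ref{thm:count}).

Along the way we show that a dimension-independent sample may require joint measurements on arbitrarily many copies (Theorem~\ref{thm:copies}). Hierarchies in the number of jointly measured copies were found in~\cite{CCHL}. Exponential gaps between consecutive numbers are known for nonlinear functions of the state~\cite{YLD}, and for Weyl operators when the larger number is prime~\cite{Noller}. Our gap holds for ordinary mean values at every number of copies, and its efficient side has constant cost.

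The counterexamples use the locking of classical information by incompatible bases~\cite{DHLST,FHS}. The new ingredient is to nest the locks in a tree, so that each conceals the key to the one before it.

\section*{Universal Data Samples}

A \emph{class} $\cA$ is a set of Hermitian operators of norm at most one on a space of finite dimension $d$. A data sample of size $N$ is the outcome of a POVM on $\rho^{\otimes N}$, from which an estimate $\hat a(A)$ of $\tr[\rho A]$ is computed for every $A\in\cA$. The POVM may depend on $\cA$ and on the accuracy $\epsilon\in(0,1)$. We call the sample \emph{selective} if
\begin{equation*}
\Pr\big[\,|\hat a(A)-\tr[\rho A]|\le\epsilon\,\big]\ge 2/3
\end{equation*}
for every $\rho$ and $A$. This is the guarantee of~\cite{MD}. We call it \emph{uniform} if, for every $\rho$, all the estimates are accurate at once with probability at least $2/3$. The least possible sizes satisfy $\Nsel(\cA,\epsilon)\le\Nunif(\cA,\epsilon)$. The theorem of~\cite{JHL,GPSTW} states that
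\begin{equation}\label{eq:finite}
\Nunif(\cA,\epsilon)=O\big(\epsilon^{-2}\log^2(2|\cA|)\big).
\end{equation}

For a state $\sigma$ put $\|A\|_\sigma=(\tr[\sigma A^2])^{1/2}$. The \emph{covering number} $C(\cA,\gamma)$ is the least integer such that, for every $\sigma$, the class is covered by that many closed $\|\cdot\|_\sigma$-balls of radius $\gamma$. The centres are Hermitian operators and may depend on $\sigma$. If the observables commute, a measurement in their common eigenbasis gives~\cite{Pollard}
\begin{equation}\label{eq:VC}
\Nunif(\cA,\epsilon)=O\big(\epsilon^{-2}\log(2C(\cA,\epsilon/8))\big).
\end{equation}
Other natural seminorms, such as $\|\sigma^{1/4}A\sigma^{1/4}\|_2$ and $\|\sigma^{1/2}A\sigma^{1/2}\|_1$, are smaller than $\|A\|_\sigma$. Our counterexamples therefore apply to them as well.

We will repeatedly use the following fact. If $j$ projectors satisfy $\|P_aP_b\|\le\mu$ for all $a\ne b$, then
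\begin{equation}\label{eq:gram}
\|P_1+\dots+P_j\|\le1+(j-1)\mu .
\end{equation}
Indeed, the sum has the same norm as the block matrix $(P_aP_b)_{ab}$, which is at most the norm of the scalar matrix $(\|P_aP_b\|)_{ab}$.

\section*{A Tower of Mutually Unbiased Bases}

Let $\cH=\cH_1\oplus\dots\oplus\cH_L$ with $d_l=\dim\cH_l$. A \emph{tower} is a rooted tree of depth $L$, built as follows. Each vertex $u$ at depth $l-1<L$ carries $b$ orthogonal decompositions of $\cH_l$. Within a decomposition all subspaces, called \emph{cells}, have the same dimension. The children of $u$ are the cells of these decompositions, and $P_y$ denotes the projector onto the cell $y$. For a vertex $x$ at depth $l$, let $x_1,\dots,x_l=x$ be the path from the root $x_0$, and set
\begin{equation*}
A_x=P_{x_1}+\dots+P_{x_l}.
\end{equation*}
This is a projector, and it is zero at the root. The class of the tower is $\cA=\{A_x: x\text{ a leaf}\}$.

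Classically, the root-to-leaf paths of a tree form a set system of VC dimension at most one. The next lemma shows that approximate orthogonality is enough to keep the covering numbers small.

\begin{lemma}\label{lem:cover}
Let $V$ be a set of vertices that contains the root and the parent of each of its other members. Suppose that any $j\le1+\kappa/\gamma^2$ distinct vertices outside $V$ at a common depth satisfy $\|\sum_yP_y\|\le\kappa$. Then $C(\cA,\gamma)\le|V|+\kappa/\gamma^2$.
\end{lemma}

\begin{proof}
Fix $\sigma$ and give each vertex $y\notin V$ the weight $\tr[\sigma P_y]$. If $z$ is an ancestor of $x$ and the vertices after $z$ on the path to $x$ lie outside $V$, then $\|A_x-A_z\|_\sigma^2$ is their total weight.

Start with the centres $A_z$, $z\in V$. While the remaining tree contains a downward path outside $V$ of weight greater than $\gamma^2$, choose one whose top vertex $z$ is as deep as possible. Add $A_z$ as a centre, and delete $z$ with its descendants. By the choice of $z$, every leaf deleted in this step is within $\gamma$ of $A_z$. A leaf that is never deleted is within $\gamma$ of the centre at its deepest ancestor in $V$.

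The chosen paths are disjoint. If there were $j=\lfloor\kappa/\gamma^2\rfloor+1$ of them, they would contain at most $j$ vertices at each depth. The sum of their projectors is block diagonal, so its norm would be at most $\kappa$. Yet its mean value in $\sigma$ would exceed $j\gamma^2>\kappa$. Hence at most $\kappa/\gamma^2$ centres are added.
\end{proof}

To see that the class is hard to estimate, choose a leaf $x$ at random. At each step pick one of the $b$ decompositions uniformly, and then one of its cells uniformly. Compare the states
\begin{equation}\label{eq:states}
\rho_x=\frac1L\bigoplus_{l=1}^L\frac{P_{x_l}}{\tr P_{x_l}},\qquad
\rho_*=\frac1L\bigoplus_{l=1}^L\frac{\Id}{d_l}.
\end{equation}
We have $\tr[\rho_xA_x]=1$ and $\E_x\rho_x=\rho_*$.

In either state we may regard each of $N$ copies as lying in an independent, uniformly random level $l$. These levels are distinct except with probability $N^2/2L$. Fix distinct levels, and let $l$ be the deepest. Once $x_{l-1}$ is given, the states of all other copies are determined, and averaging over $x_l$ turns the deepest copy into $\Id/d_l$. That copy is now independent of $x$, so the same argument applies to the next deepest, and so on. Hence
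\begin{equation}\label{eq:hide}
\tfrac12\big\|\E_x\rho_x^{\otimes N}-\rho_*^{\otimes N}\big\|_1\le\frac{N^2}{2L}.
\end{equation}

Now take $b=1$ and $d_l=2^{2^{l-1}}$, with one-dimensional cells. By induction there are $d_l^2/2$ vertices at depth $l$, and $d_l/2$ at depth $l-1$. Since $\cH_l$ has $d_l+1$ mutually unbiased bases~\cite{WF}, we can assign a different one to each vertex at depth $l-1$. The path so far thus selects the basis, and the next step selects a vector in it.

Distinct cells at depth $l$ satisfy $\|P_yP_z\|\le d_l^{-1/2}$. By Eq.~\eqref{eq:gram}, Lemma~\ref{lem:cover} applies with $\kappa=2$ if $V$ consists of the root and all levels with $d_l<4\gamma^{-4}$. For the last such level, $|V|\le d_l^2<16\gamma^{-8}$.

Every member of the class has mean value $L^{-1}\sum_ld_l^{-1}<1/L$ in $\rho_*$. For $L\ge3$, a uniform sample of accuracy $1/4$ distinguishes $\rho_*$ from every $\rho_x$ with probability at least $2/3$: one checks whether some estimate is at least $3/4$. The left side of Eq.~\eqref{eq:hide} must then be at least $1/3$. Finally, $d=\sum_ld_l\le2^{2^L}$. We have proved the following.

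\begin{theorem}\label{thm:mub}
For every $L\ge3$, the tower of mutually unbiased bases is a class of projectors with $C(\cA,\gamma)\le18\gamma^{-8}$ for all $\gamma\in(0,1]$, and
\begin{equation*}
\Nunif(\cA,1/4)\ge\sqrt{2L/3}\ge\sqrt{\tfrac23\log_2\log_2d}.
\end{equation*}
\end{theorem}

\section*{Relation to Vapnik--Chervonenkis Theory}

Theorem~\ref{thm:mub} leaves two ways to rescue Eq.~\eqref{eq:VC}: one could demand a smaller exponent, or ask only for a selective sample. A second tower rules out both. We give each vertex many incompatible decompositions, which defeats selective samples. We also give every decomposition its own number of cells, so that at a given radius at most one of them is neither coarse nor nearly orthogonal to the finer ones.

Fix $L\ge2$, put $\eta=1/L$, and take $b=b(\eta)$ from Lemma~\ref{lem:lock} of the appendix. Number all decompositions in the tree by $i=1,2,\dots$, in order of depth, and give the $i$th one $q_i$ cells, where
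\begin{equation*}
q_1=64,\qquad q_{i+1}=q_i^4 .
\end{equation*}
This defines a finite tree, one level at a time. Let every $d_l$ be a sufficiently large common multiple of the $q_i$, and choose the decompositions independently from the Haar measure. By Lemmas~\ref{lem:overlap} and~\ref{lem:lock}, the following two properties hold together with positive probability. First, cells $y,z$ of different decompositions $i,i'$ of the same level satisfy
\begin{equation}\label{eq:overlap}
\|P_yP_z\|\le10/\sqrt{\min(q_i,q_{i'})}.
\end{equation}
Second, for each vertex at depth $l-1$ and each unit vector $v\in\cH_l$,
\begin{equation}\label{eq:lock}
\frac1b\sum_i\sum_{y\in i}\big|\ev{P_y}{v}-q_i^{-1}\big|\le\eta,
\end{equation}
where $i$ runs over the decompositions at that vertex and $y$ over their cells.

To bound the covering number at $\gamma\le1$, let $V$ contain the root and the cells of all decompositions with $q_i\le\gamma^{-2}$. This set is closed under taking parents, and $|V|\le1+2\gamma^{-2}$. If any decomposition remains, let the first have $q>\gamma^{-2}$ cells. Those cells are mutually orthogonal. All later cells overlap one another by at most $10/q^2$. By Eq.~\eqref{eq:gram}, a sum of at most $1+3/\gamma^2$ distinct projectors outside $V$ has norm at most
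\begin{equation*}
1+\big(1+3q\cdot10/q^2\big)\le3 .
\end{equation*}
Lemma~\ref{lem:cover} now gives
\begin{equation}\label{eq:six}
C(\cA,\gamma)\le6\gamma^{-2}\qquad(0<\gamma\le1).
\end{equation}

For the lower bound, fix a POVM on $N$ copies, and let $p_x$ and $p_*$ be its outcome distributions on the states of Eq.~\eqref{eq:states}. Condition on distinct levels as before. Replace the copies by maximally mixed states one at a time, deepest first, and consider the replacement at level $l$. Given $x_{l-1}$, all other copies are in a fixed state, so the measurement induces a POVM on $\cH_l$ that does not depend on $x_l$. Refine it to elements $w_v\dyad{v}$, where $\sum_vw_v=d_l$. Averaged over $x_l$, the replacement changes the outcome distribution in total variation by at most
\begin{equation*}
\frac12\sum_v\frac{w_v}{d_l}\,\frac1b\sum_i\sum_{y\in i}\frac1{q_i}\big|q_i\ev{P_y}{v}-1\big|\le\frac\eta2 .
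\end{equation*}
Adding the $N$ replacements and the probability of a repeated level,
\begin{equation}\label{eq:hide2}
\E_x\TV(p_x,p_*)\le\frac{N^2}{2L}+\frac{N\eta}2\le\frac{N^2}L .
\end{equation}
Here the average stands outside the distance, so the record remains useless even after $x$ is disclosed. The mean value of $A_x$ is $1$ in $\rho_x$ and at most $1/64$ in $\rho_*$. A selective sample of accuracy $1/4$ thus needs $\TV(p_x,p_*)\ge1/3$ for every $x$, and
\begin{equation}\label{eq:sel}
\Nsel(\cA,1/4)\ge\sqrt{L/3}.
\end{equation}
Even finding one observable with a large mean value is hard. By Eq.~\eqref{eq:hide2}, an index $y$ chosen from $N$ copies has $\E\tr[\rho_xA_y]\le1/64+N^2/L$, although the best choice attains one.

We next show that the rate $\gamma^{-2}$ cannot be lowered. Suppose that $C(\cA,\gamma)\le g(\gamma)$ for all $\gamma\in(0,1]$, where $g\ge1$ and $\liminf_{\gamma\to0}\gamma^2g(\gamma)=0$. Given $\epsilon$, choose $\gamma$ so that
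\begin{equation*}
j\coloneqq\lfloor g(\gamma)\rfloor+1\le(3\epsilon/16\gamma)^2,
\end{equation*}
and put $G=g(\epsilon/8)$. Assume that $\cA$ contains a set $F$ of at least $2G^j$ operators at pairwise operator-norm distance greater than $\epsilon$.

Pick $A,A'\in F$ and a unit vector $v_1$ with $\|(A-A')v_1\|>\epsilon$. In the seminorm of $\dyad{v_1}$, some ball of radius $\epsilon/8$ contains a subset $F'\subseteq F$ of size at least $|F|/G$. Since $F'$ has diameter at most $\epsilon/4$, one of $A,A'$ is farther than $3\epsilon/8$ from every member of $F'$. Call it $A_1$, and repeat inside $F'$. After $j$ steps we have operators and vectors with $\|(A_s-A_t)v_s\|>3\epsilon/8$ for $s<t\le j$. For $\sigma=j^{-1}\sum_s\dyad{v_s}$, this gives
\begin{equation*}
\|A_s-A_t\|_\sigma>\frac{3\epsilon}{8\sqrt j}\ge2\gamma .
\end{equation*}
Thus $C(\cA,\gamma)\ge j>g(\gamma)$, a contradiction. So $\cA$ has an operator-norm $\epsilon$-net of fewer than $2G^j$ members. Applying Eq.~\eqref{eq:finite} to this net bounds $\Nunif(\cA,2\epsilon)$ in terms of $g$ and $\epsilon$ alone.

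\begin{theorem}\label{thm:cover}
For $g:(0,1]\to[1,\infty)$, consider all classes, in all finite dimensions, with $C(\cA,\gamma)\le g(\gamma)$ for every $\gamma\in(0,1]$. The following are equivalent:
\begin{enumerate}
\item[(a)] $\Nunif(\cA,\epsilon)$ is bounded over these classes for each $\epsilon$;
\item[(b)] $\Nsel(\cA,\epsilon)$ is bounded over these classes for each $\epsilon$;
\item[(c)] $\liminf_{\gamma\to0}\gamma^2g(\gamma)=0$;
\item[(d)] for each $\epsilon$, these classes have operator-norm $\epsilon$-nets of bounded size.
\end{enumerate}
\end{theorem}

\begin{proof}
We have shown (c)$\Rightarrow$(d)$\Rightarrow$(a), and (a)$\Rightarrow$(b) is immediate. If (c) fails, then $g(\gamma)\ge c\gamma^{-2}$ on $(0,1]$ for some $c\in(0,1]$. Multiply the class of the second tower by $a=\sqrt{c/6}$. By Eq.~\eqref{eq:six}, its covering number is at most $c\gamma^{-2}$ for $\gamma\le a$, and it is one for larger $\gamma$. By Eq.~\eqref{eq:sel}, a selective sample of accuracy $a/4$ needs at least $\sqrt{L/3}$ copies. As $L$ is arbitrary, (b) fails.
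\end{proof}

For commuting classes, in contrast, Eq.~\eqref{eq:VC} gives (a) for every $g$.

\section*{Joint Measurements on Few Copies}

The samples of~\cite{MD,HKP} are collected one copy at a time. We now show that no fixed number of copies per measurement captures all dimension-independent samples.

Fix $k\ge1$, let $q$ be large, and put $d=q^2$. Choose $M=\lceil q^{k+9/10}\rceil$ independent Haar-random projectors $P_x$ of rank $q$. Lemma~\ref{lem:overlap} and a union bound give, with probability tending to one as $q\to\infty$,
\begin{equation}\label{eq:pair}
\|P_xP_y\|\le10/\sqrt q\qquad(x\ne y).
\end{equation}

Consider first $k+1$ copies. By Lemma~\ref{lem:moment}, the expectation of $\sum_xP_x^{\otimes(k+1)}$ has norm at most $\nu=4q^{-1/10}$. The matrix Chernoff inequality~\cite{Tropp} bounds the probability that the sum has norm at least $T$ by $d^{k+1}(e\nu/T)^T$. For $T=30(k+1)$ this is at most $q^{-(k+1)}$. Outside this event, the operators $P_x^{\otimes(k+1)}/T$ can be completed to a POVM by one further outcome. The experiment is then as follows.
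\begin{enumerate}
\item Apply this POVM to $m=\lceil3T^2\epsilon^{-2k-2}\rceil$ separate groups of $k+1$ copies.
\item Record the frequency $\hat p_x$ of each outcome $x$.
\item Estimate $\tr[\rho P_x]$ by $(T\hat p_x)^{1/(k+1)}$.
\end{enumerate}
The outcome probabilities are $p_x=(\tr[\rho P_x])^{k+1}/T$, and $\E\sum_x(\hat p_x-p_x)^2\le1/m$. With probability at least $2/3$ we therefore have $T|\hat p_x-p_x|\le\epsilon^{k+1}$ for all $x$. Since $|s^\alpha-t^\alpha|\le|s-t|^\alpha$ for $s,t\ge0$ and $0<\alpha\le1$, the sample is uniform.

Now consider $k$ copies. Put $Q_x=(qP_x)^{\otimes k}$ and
\begin{equation*}
\Delta=\sup_v\frac1M\sum_x\big|\ev{Q_x}{v}-1\big|,
\end{equation*}
where $v$ ranges over all unit vectors of the $k$ copies, entangled or not. For fixed $v$, Lemma~\ref{lem:moment} at orders $k$ and $2k$ gives $\E(\ev{Q_x}{v}-1)^2\le12k^2/q$. We control the supremum by symmetrisation and contraction~\cite{LT}, tools that are also used in the sparsification of POVMs~\cite{AL}. The function $u\mapsto|u-1|-1$ is $1$-Lipschitz and vanishes at zero, so for independent uniform signs $s_x$,
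\begin{equation*}
\E\Delta\le\frac{\sqrt{12}\,k}{\sqrt q}+\frac2M\,\E\lambda_{\max}\Big(\sum_xs_xQ_x\Big).
\end{equation*}
Given the $Q_x$, the expected top eigenvalue is at most $(2\ln(d^k)\|\sum_xQ_x^2\|)^{1/2}$~\cite{Tropp}. Moreover $Q_x^2=q^kQ_x$ and $\|\sum_xQ_x\|\le M(1+\Delta)$. Therefore
\begin{equation*}
\E\Delta\le\frac{\sqrt{12}\,k}{\sqrt q}+\frac{4\sqrt{k\ln q}}{q^{9/20}}\sqrt{1+\E\Delta}.
\end{equation*}
It follows that $\E\Delta=o(q^{-2/5})$. For large $q$ we may thus fix projectors for which $\Delta\le q^{-2/5}=d^{-1/5}$, Eq.~\eqref{eq:pair} holds, and the POVM above exists.

Let $\rho_x=P_x/q$, so that $\rho_x^{\otimes k}=Q_x/d^k$. Refining to rank-one elements shows that any $k$-copy POVM separates $\rho_x$ from $\Id/d$ by at most $\Delta/2$ in total variation, on average over uniform $x$. For an adaptive protocol with $m$ rounds, the distance between the two transcripts is at most the sum of the one-round distances, each averaged over the history generated by $\Id/d$. That history does not depend on $x$. The average distance is therefore at most $m\Delta/2$. As $P_x$ has mean values $1$ and $1/q$ in the two states, a selective sample of accuracy $1/4$ requires $m\Delta/2\ge1/3$.

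\begin{theorem}\label{thm:copies}
Fix $k\ge1$. For all sufficiently large $q$ there is a class of at most $q^{k+1}$ projectors in dimension $d=q^2$, satisfying Eq.~\eqref{eq:pair}, with the following properties.
\begin{enumerate}
\item[(a)] One fixed POVM on $k+1$ copies, repeated $O(k^2\epsilon^{-2k-2})$ times, gives a uniform sample of accuracy $\epsilon$.
\item[(b)] A protocol that measures at most $k$ fresh copies per round, adaptively and with only classical memory between rounds, needs at least $\frac23d^{1/5}$ rounds for a selective sample of accuracy $1/4$.
\end{enumerate}
\end{theorem}

\section*{Estimation of Sparse Classes}

In a tower, a great many observables can act in the same nonzero way on a given state, and a cover counts them only once. Counting them separately leads to
\begin{equation*}
S(\cA,\gamma)=\sup_\sigma\big|\{A\in\cA:\|A\|_\sigma\ge\gamma\}\big| .
\end{equation*}
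A bound on $S$ at each $\gamma$ need not limit the size of the class. For example, any family of orthogonal projectors has $S\le\gamma^{-2}$.

Suppose that $S(\cA,\gamma)\le(K/\gamma)^D$ for all $\gamma\in(0,1]$, with $K\ge2$ and $D\ge1$. Write $r_A=\tr[\rho A^2]$. Summing over dyadic values of $\gamma$ gives, for every $\rho$,
\begin{equation}\label{eq:summable}
\sum_{A\in\cA}r_A^D\le\sum_{j\ge0}(2^{j+1}K)^D4^{-jD}\le2(2K)^D .
\end{equation}
Observables of norm at most $\epsilon$ can be estimated by zero. Only finitely many others remain, since each has $\|A\|_{\Id/d}\ge\epsilon/\sqrt d$. Our aim is to output a list of them that contains every $A$ with $r_A>3\epsilon^2/4$ and no $A$ with $r_A<\epsilon^2/4$. By Eq.~\eqref{eq:summable}, such a list has at most
\begin{equation*}
\Lambda=2(8K/\epsilon^2)^D
\end{equation*}
members. These can be estimated on fresh copies by Eq.~\eqref{eq:finite}. All others satisfy $|\tr[\rho A]|\le\sqrt{r_A}\le\epsilon$.

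First let the state be $\rho_X$, with $X$ drawn from a known finite prior. We use a theorem of Mishra, Lami and Wilde, in the form of~\cite[Theorem 2.4]{JHL}. If $X'$ is the outcome of the pretty good measurement of a finite ensemble, then
\begin{equation}\label{eq:MLW}
\E\big(h(X')-h(X)\big)^2\le2\,\E\big(\hat h-h(X)\big)^2
\end{equation}
for every real function $h$ and every estimate $\hat h$ obtained from any measurement of the same ensemble. We combine this with a moving-threshold argument modelled on the boosting in~\cite{GPSTW,Li}. The point here is that its error terms are summable by Eq.~\eqref{eq:summable}, so the size of the class never enters.

Put $J=\lceil\log_2(100\Lambda)\rceil$, $w=\epsilon^2/8J$ and $n=\lceil J/w^2\rceil$. For each $A$ we maintain a claim, either $r_A\le\theta$ or $r_A\ge\theta$, with its own threshold $\theta$. Initially every claim is $r_A\le\epsilon^2/2$. We repeat the following steps $J$ times.
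\begin{enumerate}
\item Measure $n$ fresh copies with the pretty good measurement for the current posterior, obtaining $X'$. Put $r_A'=\tr[\rho_{X'}A^2]$.
\item Replace a claim $r_A\le\theta$ by $r_A\le\theta+2w$ if $r_A'\le\theta+3w/2$, and by $r_A\ge\theta+w$ otherwise.
\item Replace a claim $r_A\ge\theta$ by $r_A\ge\theta-2w$ if $r_A'\ge\theta-3w/2$, and by $r_A\le\theta-w$ otherwise.
\end{enumerate}
Each claim is replaced once per round, so all thresholds stay in $[\epsilon^2/4,3\epsilon^2/4]$.

Condition on the history and consider a claim $r\le\theta$. Let $f$ be zero below $\theta+w$, one above $\theta+2w$, and linear in between. If the new claim is false, then $|f(r')-f(r)|\ge1/2$. For comparison, let $\hat r$ be the frequency of the first outcome when $\{A^2,\Id-A^2\}$ is measured on each of the $n$ copies. By Eq.~\eqref{eq:MLW}, the new claim is false with probability at most $8\,\E(f(\hat r)-f(r))^2$.

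On states where the old claim is false, the Lipschitz bound on $f$ gives a mean squared error of at most $1/4nw^2$. Where it is true, $f(r)=0$ and the mean squared error is at most
\begin{equation}\label{eq:tail}
\Pr[\hat r\ge\theta+w]\le(r/\theta)^De^{-2nw^2}.
\end{equation}
To verify this, take a count $c\ge n(\theta+w)$. The ratio of its binomial probabilities at $r$ and at $\theta$ is at most
\begin{equation*}
\Big(\frac r\theta\Big)^{c-n\theta}\bigg[\Big(\frac r\theta\Big)^{\theta}\Big(\frac{1-r}{1-\theta}\Big)^{1-\theta}\bigg]^n\le\Big(\frac r\theta\Big)^{nw},
\end{equation*}
by the weighted inequality of arithmetic and geometric means. Now use $nw\ge J\ge D$ and Hoeffding's inequality at $\theta$. A claim $r\ge\theta$ is treated with the reflected ramp. For it, the analogue of Eq.~\eqref{eq:tail} follows from Hoeffding's inequality alone, because $r/\theta\ge1$.

Let $m_j$ be the expected number of false claims after $j$ rounds. Summing over $A$ and using Eq.~\eqref{eq:summable},
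\begin{equation*}
m_0\le\Lambda,\qquad m_{j+1}\le\frac2Jm_j+8\Lambda e^{-2J}.
\end{equation*}
Since $J\ge7$, we get $m_J\le\Lambda2^{-J}+16\Lambda e^{-2J}\le1/50$. So with probability at least $49/50$ all final claims are true. The observables whose final claim is a lower bound then form the required list. This uses $Jn=O(J^4\epsilon^{-4})$ copies.

It remains to remove the prior, as in~\cite{JHL,GPSTW}. The POVMs on $Jn$ copies whose outcomes are lists form a compact convex set. By the minimax theorem, for any finite set of states one such POVM succeeds with probability at least $49/50$ on each of them. By compactness, one POVM does so on all states. The second stage can be made to fail with probability at most $1/50$ by taking medians over a constant number of runs. This proves the first assertion of our last theorem.

\begin{theorem}\label{thm:count}
If $S(\cA,\gamma)\le(K/\gamma)^D$ for all $\gamma\in(0,1]$, with $K\ge2$ and $D\ge1$, then
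\begin{equation*}
\Nunif(\cA,\epsilon)=O\big(\epsilon^{-4}D^4\log^4(K/\epsilon)\big).
\end{equation*}
More generally, let $g:(0,1]\to[1,\infty)$ be nonincreasing. Then $\Nunif(\cA,\epsilon)$ is bounded for each $\epsilon$ over all classes with $S(\cA,\cdot)\le g$ if and only if $g$ is bounded by a polynomial in $1/\gamma$ or $\liminf_{\gamma\to0}\gamma^2g(\gamma)=0$. The same holds for $\Nsel$.
\end{theorem}

\begin{proof}
The polynomial case was treated above. The other sufficient condition follows from Theorem~\ref{thm:cover}, because $C\le S+1$.

Suppose that neither condition holds. Then $g(\gamma)\ge c\gamma^{-2}$ for some $c\in(0,1]$. Also, for every $k$ there are arbitrarily small $\gamma_0$ with $g(\gamma_0)\ge\gamma_0^{-5(k+1)}$. Take the class of Theorem~\ref{thm:copies} with $q=\lceil100\gamma_0^{-4}\rceil\le\gamma_0^{-5}$, and multiply it by $a=\sqrt{c/2}$.

For $\gamma<\gamma_0$, its counting function is at most $q^{k+1}\le g(\gamma)$. For $\gamma\ge\gamma_0$, suppose that $j$ members have $\|aP_x\|_\sigma\ge\gamma$. Equations~\eqref{eq:gram} and~\eqref{eq:pair} give
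\begin{equation*}
j\gamma^2\le a^2(1+j\gamma_0^2)\le c/2+j\gamma^2/2,
\end{equation*}
so $j\le c\gamma^{-2}\le g(\gamma)$. Thus $S\le g$. By Theorem~\ref{thm:copies}(b), a single measurement on $k$ copies cannot give a selective sample of accuracy $a/4$. Since $k$ is arbitrary, $\Nsel$ is unbounded at this accuracy.
\end{proof}

\section*{Discussion}

Classically, the step from finite lists to classes with small covering numbers costs nothing, because the data themselves supply a distribution for which to construct the cover. The towers show that there is no quantum substitute for this step. Each state admits a small cover, yet no measurement on a bounded number of copies finds one. Noncommutativity costs at most a logarithmic factor in the worst case over lists of a given length, but an unbounded factor over classes with polynomial covering numbers. A polynomial counting bound restores dimension independence.

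Theorems~\ref{thm:cover} and~\ref{thm:count} classify growth conditions. They do not classify individual classes. For instance, the Hermitian parts of the matrix units treated in~\cite{MD} have unbounded covering numbers in our sense, and still admit a selective sample of constant size. A necessary and sufficient condition for a given class remains open. The measurement in Theorem~\ref{thm:count} comes from a minimax argument, and we make no claim about its circuit size.

It would also be useful to know how strongly the dimension must enter. If $C(\cA,\gamma)\le(K/\gamma)^D$, a cover of radius $\epsilon/\sqrt d$ for the maximally mixed state is an operator-norm cover of radius $\epsilon$. Equation~\eqref{eq:finite} then gives $O(\log^2d)$ copies for fixed $K$, $D$ and $\epsilon$, while Theorem~\ref{thm:mub} shows that order $\sqrt{\log\log d}$ can be necessary. An upper bound polynomial in $\log\log d$ would mean that the VC criterion, though false, is a good guide at any practical system size.

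\section*{Appendix: Random Subspaces}

The following estimates are standard, and we include short proofs. The second is a version of the metric uncertainty relation of Fawzi, Hayden and Sen~\cite{FHS} with unequal numbers of cells.

\begin{lemma}\label{lem:overlap}
Let $P,P'$ be independent Haar-random projectors of ranks $r,r'$ in dimension $d\ge2$. Then $\|PP'\|^2\le48(r+r')/d$, except with probability at most $e^{-(r+r')}$.
\end{lemma}

\begin{proof}
Take $1/4$-nets of the unit spheres of the two ranges, as Haar-rotated images of fixed nets with at most $9^{2r}$ and $9^{2r'}$ points. The norm $\|PP'\|$ is at most twice the largest overlap between the nets. Each squared overlap exceeds $t$ with probability at most $e^{-(d-1)t}$. Take $t=12(r+r')/d$ and use $81e^{-6}<e^{-1}$.
\end{proof}

\begin{lemma}\label{lem:lock}
For each $\eta\in(0,1)$ there is an integer $b$ with the following property. For any fixed $q_1,\dots,q_b$, independent Haar-random decompositions of $\mathbb C^d$ into $q_1,\dots,q_b$ equal cells satisfy Eq.~\eqref{eq:lock} for all unit vectors $v$, with probability tending to one as $d\to\infty$ through common multiples of the $q_i$.
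\end{lemma}

\begin{proof}
Let $F_i(v)=\sum_{y\in i}|\ev{P_y}{v}-q_i^{-1}|$. This function is $2$-Lipschitz, since $\|\dyad{v}-\dyad{v'}\|_1\le2\|v-v'\|$. For fixed $v$, the $F_i(v)$ are independent, and each is distributed as the same function for a fixed decomposition and a uniformly random vector. Each $\ev{P_y}{v}$ has a beta distribution with mean $1/q_i$ and variance at most $1/q_id$. Hence $\E F_i(v)\le\sqrt{q_i/d}\le\eta/3$ for large $d$.

By concentration on the sphere, each $F_i(v)$ is subgaussian with variance parameter $O(1/d)$. Their average therefore exceeds $2\eta/3$ with probability at most $e^{-c_0bd\eta^2}$, for an absolute constant $c_0>0$. An $\eta/6$-net of the sphere has at most $(13/\eta)^{2d}$ points. Choose $b$ with $c_0b\eta^2\ge1+2\ln(13/\eta)$. Then the average is at most $2\eta/3$ on the whole net, except with probability $e^{-d}$. By the Lipschitz bound it is at most $\eta$ everywhere.
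\end{proof}

\begin{lemma}\label{lem:moment}
If $P$ is a Haar-random projector of rank $r$ in dimension $d$, and $m^2\le r$, then $\|\E(dP/r)^{\otimes m}-\Id\|\le2m^2/r$.
\end{lemma}

\begin{proof}
The average commutes with permutations of the factors and with every $U^{\otimes m}$. By Schur--Weyl duality, it is a scalar on the component labelled by each Young diagram $\lambda$ with $m$ boxes. Taking traces and using the hook-content formula, this scalar is
\begin{equation*}
\Big(\frac dr\Big)^m\frac{s_\lambda(1^r)}{s_\lambda(1^d)}=\prod_{(i,j)\in\lambda}\frac{1+(j-i)/r}{1+(j-i)/d}.
\end{equation*}
Each factor lies between $1-m/r$ and $1+m/r$, which gives the bound.
\end{proof}

\begin{thebibliography}{99}

\bibitem{MD} J. Morris and B. Daki\'c, ``Selective quantum state tomography,'' arXiv:1909.05880 (2019).

\bibitem{HKP} H.-Y. Huang, R. Kueng, and J. Preskill, ``Predicting many properties of a quantum system from very few measurements,'' Nature Physics \textbf{16}, 1050 (2020).

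\bibitem{Aar} S. Aaronson, ``Shadow tomography of quantum states,'' Proc. STOC (2018), arXiv:1711.01053.

\bibitem{JHL} F. G. Jeronimo, Q. Huang, and L. Liu, ``Dimension-free polylogarithmic quantum shadow tomography,'' arXiv:2608.06345 (2026).

\bibitem{GPSTW} S. Grewal, A. Pelecanos, J. Spilecki, E. Tang, and J. Wright, ``Pretty good shadow tomography,'' arXiv:2610.06781 (2026).

\bibitem{VC} V. N. Vapnik and A. Ya. Chervonenkis, ``On the uniform convergence of relative frequencies of events to their probabilities,'' Theory Probab. Appl. \textbf{16}, 264 (1971).

\bibitem{Pollard} D. Pollard, \emph{Convergence of Stochastic Processes} (Springer, 1984), Chap. II.

\bibitem{DGZ} R. M. Dudley, E. Gin\'e, and J. Zinn, ``Uniform and universal Glivenko--Cantelli classes,'' J. Theor. Probab. \textbf{4}, 485 (1991).

\bibitem{FQR} M. Fanizza, Y. Quek, and M. Rosati, ``Learning quantum processes without input control,'' PRX Quantum \textbf{5}, 020367 (2024).

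\bibitem{MP} A. Magner and A. Padakandla, ``Fat shattering, joint measurability, and PAC learnability of POVM hypothesis classes,'' arXiv:2308.12304 (2023).

\bibitem{Haussler} D. Haussler, ``Sphere packing numbers for subsets of the Boolean $n$-cube with bounded Vapnik--Chervonenkis dimension,'' J. Combin. Theory A \textbf{69}, 217 (1995).

\bibitem{CCHL} S. Chen, J. Cotler, H.-Y. Huang, and J. Li, ``A hierarchy for replica quantum advantage,'' arXiv:2111.05874 (2021).

\bibitem{Noller} J. N\"oller, V. T. Tran, M. Gachechiladze, and R. Kueng, ``An infinite hierarchy of multi-copy quantum learning tasks,'' arXiv preprint (2025).

\bibitem{YLD} Q. Ye, Z. Liu, and D.-L. Deng, ``Exponential advantage from one more replica in estimating nonlinear properties of quantum states,'' arXiv:2509.24000 (2025).

\bibitem{DHLST} D. P. DiVincenzo, M. Horodecki, D. W. Leung, J. A. Smolin, and B. M. Terhal, ``Locking classical correlations in quantum states,'' Phys. Rev. Lett. \textbf{92}, 067902 (2004).

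\bibitem{FHS} O. Fawzi, P. Hayden, and P. Sen, ``From low-distortion norm embeddings to explicit uncertainty relations and efficient information locking,'' J. ACM \textbf{60}, 44 (2013).

\bibitem{WF} W. K. Wootters and B. D. Fields, ``Optimal state-determination by mutually unbiased measurements,'' Ann. Phys. \textbf{191}, 363 (1989).

\bibitem{Tropp} J. A. Tropp, ``An introduction to matrix concentration inequalities,'' Found. Trends Mach. Learn. \textbf{8}, 1 (2015), Chaps. 4 and 5.

\bibitem{LT} M. Ledoux and M. Talagrand, \emph{Probability in Banach Spaces} (Springer, 1991), Chaps. 4 and 6.

\bibitem{AL} G. Aubrun and C. Lancien, ``Zonoids and sparsification of quantum measurements,'' Positivity \textbf{20}, 1 (2016).

\bibitem{Li} D. Li, ``The one and the many: polynomial-time shadow tomography,'' arXiv:2612.32995 (2026).

\end{thebibliography}
\end{document}
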